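# Exact Step-Size Thresholds for HAMSI and Other Incremental Methods on Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** HAMSI is a second order incremental method whose gradients are known to vanish when the step sizes satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. For first order incremental methods, including random reshuffling, later work relaxed the second condition to $\sum\alpha_t^3<\infty$. We show that the correct exponent depends on the order in which the data are visited. It is $3$ for the cyclic order, $4$ for random reshuffling, and $5$ for an order that sweeps forward and then backward. If the Hessians are Lipschitz, random reshuffling also reaches $5$. Counterexamples show that each exponent is exact and that no balanced order goes beyond $5$, even when derivatives of all orders are bounded. Lowering the first three exponents by one removes every boundedness or growth assumption on the gradients.

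## 1 Introduction

Many learning tasks lead to a problem of the form

$$
\min_{x\in\mathbb R^d} f(x),\qquad f=\sum_{k=1}^K f_k, \tag{1}
$$

where $f_k$ collects the loss terms of one subset of the data. An incremental method moves after looking at a single subset. The component gradients need not vanish at a solution, so the steps have to shrink. This paper determines how slowly they may shrink.

### 1.1 Problem Statement

We study the HAMSI algorithm of Kaya et al. [1], in the form analyzed in their convergence proof. Outer iteration $t$ receives a list $(k_{t,1},\dots,k_{t,N})$ of subsets, an approximate Hessian $H^{(t)}$ and a parameter $\beta_t>0$. Starting from $x^{(t,0)}=x^{(t)}$, it computes

$$
x^{(t,\ell)}=x^{(t,\ell-1)}-(H^{(t)}+\beta_tI)^{-1}\nabla f_{k_{t,\ell}}(x^{(t,\ell-1)}),\qquad \ell=1,\dots,N, \tag{2}
$$

and sets $x^{(t+1)}=x^{(t,N)}$. As in [1], the sequence $\beta_t$ is fixed in advance and nondecreasing. We call $\alpha_t=1/\beta_t$ the step size. The choice $H^{(t)}=0$ gives the incremental gradient method or random reshuffling, depending on the lists.

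The main theorem of [1] states that $\nabla f(x^{(t)})\to0$ when $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and the component gradients stay bounded. For $\beta_t=(\eta t)^\gamma$, this allows $\gamma\in(1/2,1]$. We look for the full range in which this conclusion holds. We assume neither convexity nor bounded iterates.

### 1.2 A Motivating Example

The following calculation explains the exponents. It is informal and is not used in the proofs.

**Example.** For smooth components and $H^{(t)}=0$, one sweep in the order $1,\dots,K$ gives

$$
x^+=x-\alpha\nabla f+\frac{\alpha^2}2\nabla\sum_{j<i}\nabla f_i^\top\nabla f_j+\frac{\alpha^2}2\sum_{j<i}\big(\nabla^2f_i\nabla f_j-\nabla^2f_j\nabla f_i\big)+O(\alpha^3).
$$

The first $\alpha^2$ term is a gradient, so it only modifies the objective. The second need not be a gradient, and it can push the iterates steadily uphill.

A drift of size $\alpha^r$ per sweep can climb a slope of size $\alpha^{r-1}$, and thus gains height $\alpha^{2r-1}$. The cyclic order has $r=2$ and gains $\alpha^3$. Reversing the order changes the sign of the second term, so a forward and a backward sweep together have $r=3$ and gain $\alpha^5$. A random order turns the term into centered noise with variance of order $\alpha^4$.

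### 1.3 Related Literature

The classical nonconvex theory uses square summable steps [2, 3]. Mishchenko et al. [4] and Nguyen et al. [5] bounded the error of one sweep by $O(\alpha^3)$. The result closest to ours is that of Li, Milzarek and Qiu [6, Proposition 3.3]. They prove $\nabla f(x^{(t)})\to0$ for arbitrary permutations when each component is bounded below and has a Lipschitz gradient. Their steps are small, need not be monotone, and satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^3<\infty$.

The cubic condition also appears in [7, 8] and in the recent account of the field in [9]. We know of no weaker summability condition in this setting. If the iterates are assumed bounded and a Sard condition holds, the ODE method allows arbitrarily slow decay [10]. We make neither assumption.

Several earlier ideas enter our work:

- Smith et al. [11] derived the modified objective for a randomly ordered sweep by backward error analysis.
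- Symmetric compositions go back to Strang [12]. Reversed sweeps were analyzed for quadratics in [13] and for strongly convex problems with momentum in [14]. Nguyen et al. [15] prove the second order cancellation under Lipschitz Hessians and bounded gradients.
- Fang et al. [16] treat positive and negative curvature separately in their analysis of stochastic gradient descent.
- Correcting the iterates by an auxiliary sequence is a standard device [17].
- Our counterexamples are inspired by the ratchets of statistical physics [18].

Our contributions are as follows.

- We go past the cubic condition without strengthening the assumptions on the components. Summable fourth powers suffice for random reshuffling, and summable fifth powers suffice for a mirrored order. The tool is a potential function that requires only Lipschitz gradients.
- We show that summable fifth powers suffice for random reshuffling when the Hessians are Lipschitz.
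- We prove that these exponents, and the exponent $3$ for the cyclic order, cannot be improved.
- We remove the gradient bound of [1] under its original step-size condition, and under weaker conditions for the other two orders.

All of these statements include the first order case $H^{(t)}=0$.

## 2 HAMSI with Three Schedules

### 2.1 Schedules

Let $k_1,k_2,\dots$ be the concatenation of the lists, which have a common length $N$, and put

$$
c_{n,k}=\#\{j<n:k_j=k\}-\frac{n-1}K .
$$

A schedule is *balanced* if there is a constant $D$ with $|c_{n,k}|\le D$ for all $n$ and $k$. Every sequence of permutations is balanced. We single out three balanced schedules.

| Schedule | $N$ | Lists |
|---|---|---|
| Cyclic | $K+1$ | $[1,\dots,K,1]$, then $[2,\dots,K,1,2]$, and so on |
| Random | $K$ | independent uniform permutations |
| Mirrored | $2K$ | $[1,\dots,K,K,\dots,1]$ at every iteration |

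The cyclic schedule is the deterministic schedule of [1]. Its concatenation repeats $1,\dots,K$. The mirrored list also begins and ends with the same subset, which is the property used in [1] to form consistent quasi-Newton pairs. Mirroring needs no extra storage and leaves the cost of a pass through the data unchanged.

### 2.2 Convergence

Write $\sigma(x)=\big(\sum_k\|\nabla f_k(x)\|^2\big)^{1/2}$. The first four assumptions correspond to those of [1].

- **A.1** The function $f$ is bounded below. We normalize $\inf f=0$.
- **A.2** Each $\nabla f_k$ is $L$-Lipschitz on $\mathbb R^d$.
- **A.3** The matrices satisfy $0\preceq H^{(t)}\preceq UI$. Each may depend on the past, but is fixed before list $t$ is drawn.
- **A.4** $\sup_t\sigma(x^{(t)})<\infty$.

In [1], A.2 is written as a Hessian bound at the iterates and used as a Lipschitz bound between them. We also consider a relaxation of A.4 and an optional smoothness assumption.

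- **A.4′** $\sup_t\sigma(x^{(t)})^2/(1+f(x^{(t)}))<\infty$.
- **A.5** Each $f_k$ has a Lipschitz Hessian.

For the random schedule, A.4 and A.4′ are required almost surely, and the bounds may depend on the sample path. Assumption A.4′ is automatic when each component is bounded below, as in [6], because then $\|\nabla f_k\|^2\le2L(f_k-\inf f_k)$.

We next define the potential. Let $(k_1,\dots,k_N)$ be one list of the random or the mirrored schedule. Each subset occurs $m$ times in it, with $m=1$ or $m=2$ respectively. Set

$$
g_i(x)=\nabla f_{k_i}(x),\qquad s_i(x)=\sum_{j<i}g_j(x),\qquad y_i(x)=x-\alpha s_i(x).
$$

Taking expectations over the list, define

$$
G_\alpha=\mathbb E\sum_{i=1}^N\nabla f_{k_i}(y_i),\qquad
V_\alpha=\mathbb E\sum_{i=1}^N\Big[f_{k_i}(y_i)+\frac\alpha2g_i^\top s_i\Big].
$$

The function $V_\alpha$ need not be differentiable. The first lemma shows that $G_\alpha$ still acts as its gradient, up to an error of order $\alpha^2$.

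**Lemma 1.** *Assume A.1 and A.2. There is a constant $C$ such that, for all sufficiently small $\alpha$,*

1. $V_\alpha(x+h)\le V_\alpha(x)+G_\alpha(x)^\top h+C\|h\|^2+C\alpha^2\sigma(x)\|h\|$ *for all $x,h$;*
2. $\|G_\alpha-m\nabla f\|\le C\alpha\sigma$ *and* $|V_\alpha-mf|\le C\alpha\sigma^2$;
3. $V_\alpha\ge f/2+\alpha\sigma^2/8$, *and* $V_{\alpha'}\le(1+C(\alpha-\alpha'))V_\alpha$ *for $0\le\alpha'\le\alpha$.*

The second lemma bounds the change of the potential over an outer iteration. Here $\mathbb E_t$ denotes expectation given everything that precedes the draw of list $t$, and $\delta_t=\alpha_t-\alpha_{t+1}$.

**Lemma 2.** *Assume A.1–A.3. Let $\nu=4$ for the random schedule and $\nu=5$ for the mirrored one. Once $\alpha_t$ is sufficiently small, $W_t=V_{\alpha_t}(x^{(t)})$ satisfies*

$$
\mathbb E_tW_{t+1}\le(1+C\delta_t)W_t-\frac{\alpha_t}4\|G_{\alpha_t}(x^{(t)})\|^2+C\alpha_t^\nu\sigma(x^{(t)})^2 .
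$$

We can now state the main result.

**Theorem 3.** *Assume A.1–A.3 and $\sum\alpha_t=\infty$. Let $\nu=3$ for an arbitrary balanced schedule, $\nu=4$ for the random schedule, and $\nu=5$ for the mirrored schedule. Suppose that one of the following holds.*

*(a) A.4′ holds and $\sum\alpha_t^\nu<\infty$.*

*(b) The schedule is random, A.4 and A.5 hold, and $\sum\alpha_t^5<\infty$.*

*(c) $\sum\alpha_t^{\nu-1}<\infty$.*

*Then*

$$
\lim_{t\to\infty}\nabla f(x^{(t)})=0,
$$

*so every accumulation point of the iterates is stationary. In cases (a) and (b), $f(x^{(t)})$ also converges. For the random schedule, these statements hold almost surely.*

With the cyclic schedule, case (c) is the theorem of [1] without A.4. Our proof accounts for the repeated subset in each cyclic list, whereas the proof in [1] identifies the sum of $K+1$ component gradients with $\nabla f$.

The pseudocode in [1] also describes a blockwise update that inverts principal submatrices of $H^{(t)}+\beta_tI$. The statements with $\nu=3$ cover that update too, since their proof only needs each step to equal $-\alpha_t\nabla f_k+O(\alpha_t^2\|\nabla f_k\|)$. The larger exponents use the common matrix in (2).

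## 3 Sharpness

The condition $\sum\alpha_t=\infty$ is necessary. Without it, the iterates for $f_k(x)=\kappa\sin x$, started at $0$, remain in $[-1,1]$ when $\kappa$ is small. The next theorem deals with the other condition. We write $C_b^\infty$ for the bounded smooth functions whose derivatives of each order are bounded.

**Theorem 4.** *Let $K\ge3$ and $H^{(t)}=MI$ for a fixed $M\ge0$.*

*(a) Suppose $\sum\alpha_t^5=\infty$, and fix $N$ and $D$. There are $f_1,\dots,f_K\in C_b^\infty(\mathbb R^3)$ and a starting point such that $\limsup_t\|\nabla f(x^{(t)})\|>0$ for every balanced schedule with these constants.*

*(b) Suppose $\sum\alpha_t^3=\infty$. There are components in $C_b^\infty(\mathbb R^3)$ and a starting point for which the cyclic schedule fails in the same way.*

*(c) Suppose $\beta_t=(\eta t)^\gamma$ with $\eta>0$ and $0<\gamma\le1/4$. There are bounded smooth components on $\mathbb R^4$, with bounded gradients and Hessians, and a starting point for which the random schedule fails in the same way with probability at least $1/2$.*

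Let $K\ge3$. For nondecreasing $\beta_t$, the gradients therefore vanish on all problems satisfying A.1–A.5 **if and only if** $\sum\alpha_t=\infty$ and

- $\sum\alpha_t^3<\infty$, for the cyclic schedule;
- $\sum\alpha_t^5<\infty$, for the random and mirrored schedules.

For $\beta_t=(\eta t)^\gamma$, the admissible values of $\gamma$ are as follows. The earlier ranges were $(1/2,1]$ in [1] and $(1/3,1]$ in [6].

| Schedule | A.1–A.4 (exact) | A.1–A.5 (exact) | A.1–A.3 only (sufficient) |
|---|---|---|---|
| Cyclic | $(1/3,1]$ | $(1/3,1]$ | $(1/2,1]$ |
| Random | $(1/4,1]$ | $(1/5,1]$ | $(1/3,1]$ |
| Mirrored | $(1/5,1]$ | $(1/5,1]$ | $(1/4,1]$ |

Each counterexample contains a bounded sawtooth with long gentle ascents and short descents of fixed slope. The incremental error carries the iterates up every ascent, and the gradient is large on every descent. All proofs are in Appendix A.

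## 4 Conclusion and Future Work

The order of the subsets determines how slowly an incremental method may reduce its steps. For HAMSI, mirroring the list extends the admissible range to $\gamma\in(1/5,1]$, and no balanced schedule does better. Random reshuffling has the same range when the Hessians are Lipschitz.

Our theorems concern asymptotic stationarity. They do not assert a faster finite-time rate or convergence of the iterates to a single point. We have not shown that the last column of the table is exact, and Theorem 4(c) covers only power-law steps. The L-BFGS implementation in [1] multiplies the whole inverse Hessian approximation by $1/\beta_t$ and so is not of the form (2). It remains to find how slowly such a metric must vary to retain the exponents $4$ and $5$.

## A Omitted Proofs

The letter $C$ and the symbol $O(\cdot)$ denote constants independent of the iteration. We drop iteration indices when they are clear. By A.1 and A.2, $\sigma$ is Lipschitz and $\|\nabla f\|^2\le2KLf$. By A.3, the matrix $P=(H^{(t)}+\beta_tI)^{-1}$ satisfies $\|P-\alpha I\|\le U\alpha^2$, and $\frac\alpha2I\preceq P\preceq\alpha I$ for small $\alpha$.

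We use two standard facts.

**Fact 1** (Robbins and Siegmund [19]). Suppose nonnegative adapted sequences satisfy $\mathbb E_tW_{t+1}\le(1+A_t)W_t-B_t+C_t$. Almost surely on the event $\sum(A_t+C_t)<\infty$, the sequence $W_t$ has a finite limit and $\sum B_t<\infty$.

**Fact 2** (compare [3]). Let $\alpha_t\to0$ and $\sum\alpha_t=\infty$. Suppose nonnegative sequences satisfy

$$
\gamma_{t+1}\le\gamma_t+C\alpha_t+e_t,\qquad \sum e_t<\infty,\qquad \gamma_t-g_t\to0,\qquad\sum\alpha_tg_t^2<\infty .
$$

Then $\gamma_t\to0$.

*Proof.* Fix $\epsilon>0$ and let $\mathcal T=\{t:\gamma_t\ge\epsilon\}$. Then $\sum_{t\in\mathcal T}\alpha_t<\infty$, so infinitely many indices lie outside $\mathcal T$. For large $t\in\mathcal T$, let $s$ be the last such index before $t$. We have

$$
\gamma_t\le\epsilon+C\alpha_s+C\sum_{j\in\mathcal T,\,j>s}\alpha_j+\sum_{j\ge s}e_j .
$$

Since $s\to\infty$ with $t$, we get $\limsup\gamma_t\le\epsilon$. ∎

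### Proof of Lemma 1

Let $\Delta$ denote the change of a quantity when $x$ is replaced by $x+h$. Then $\Delta g_i$ and $\Delta s_i$ are $O(\|h\|)$, and $\Delta y_i=h-\alpha\Delta s_i$. Since $\nabla f_{k_i}(y_i)=g_i+O(\alpha\sigma)$, we have

$$
\begin{aligned}
\Delta f_{k_i}(y_i)&=\nabla f_{k_i}(y_i)^\top h-\alpha g_i^\top\Delta s_i+O(\alpha^2\sigma\|h\|+\|h\|^2),\\
\Delta(g_i^\top s_i)&=g_i^\top\Delta s_i+s_i^\top\Delta g_i+O(\|h\|^2).
\end{aligned}
$$

Consequently,

$$
\Delta V_\alpha=G_\alpha^\top h+\frac\alpha2\,\mathbb E\sum_{j<i}\big(g_j^\top\Delta g_i-g_i^\top\Delta g_j\big)+O(\alpha^2\sigma\|h\|+\|h\|^2).
$$

Reversing the list changes the sign of the double sum and preserves the law of the list. The expectation is therefore zero, which proves part 1.

The bound on $G_\alpha$ follows from $\sum_ig_i=m\nabla f$. Next, $V_0=mf$ and $\sum_ig_i^\top s_i=\frac12(m^2\|\nabla f\|^2-m\sigma^2)$. Hence

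$$
\partial_\alpha V_\alpha=\mathbb E\sum_i\Big(\tfrac12g_i-\nabla f_{k_i}(y_i)\Big)^\top s_i=\frac m4\sigma^2-\frac{m^2}4\|\nabla f\|^2+O(\alpha\sigma^2).
$$

For small $\alpha$, this gives $|\partial_\alpha V_\alpha|\le C\sigma^2$ and $\partial_\alpha V_\alpha\ge\sigma^2/8-Cf$. Integrating over $[0,\alpha]$ and over $[\alpha',\alpha]$ proves the remaining claims. ∎

### Proof of Lemma 2

Let $x=x^{(t)}$ and $\sigma=\sigma(x)$. By induction over the list, all inner iterates are within $C\alpha\sigma$ of $x$. Substituting this into (2) gives

$$
x^{(t,i-1)}=x-P\sum_{j<i}\big(g_j+O(\alpha\sigma)\big)=y_i(x)+O(\alpha^2\sigma).
$$

Therefore

$$
h:=x^{(t+1)}-x=-P\big(G+\xi+O(\alpha^2\sigma)\big), \tag{3}
$$

where $G=G_\alpha(x)$ and $\xi=\sum_i\nabla f_{k_i}(y_i)-G$. We have $\mathbb E_t\xi=0$ and $\|\xi\|\le C\alpha\sigma$. For the mirrored schedule, $\xi=0$.

The matrix $P$ is fixed before the list is drawn, so part 1 of Lemma 1 yields

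$$
\begin{aligned}
\mathbb E_tV_\alpha(x+h)-V_\alpha(x)
&\le-\Big(\frac\alpha2-C\alpha^2\Big)\|G\|^2+C\alpha^3\sigma\|G\|+C\alpha^5\sigma^2+C\,\mathbb E_t\big(\alpha^2\|\xi\|^2+\alpha^3\sigma\|\xi\|\big)\\
&\le-\frac\alpha4\|G\|^2+C\alpha^\nu\sigma^2 .
\end{aligned}
$$

The last step uses Young's inequality. Part 3 of Lemma 1 then replaces $V_{\alpha_t}(x+h)$ by $V_{\alpha_{t+1}}(x+h)$. ∎

### Proof of Theorem 3, cases (a) and (c)

Since $\alpha_t\to0$, we may begin at an iteration where the steps are small.

**Random and mirrored schedules.** Write $\sigma_t=\sigma(x^{(t)})$. By part 3 of Lemma 1, the ratio $\sigma_t^2/(1+W_t)$ is bounded in case (a), and is at most $8/\alpha_t$ in case (c). In both cases,

$$
\sum_t\frac{\alpha_t^\nu\sigma_t^2}{1+W_t}<\infty .
$$

Lemma 2 and Fact 1, applied to $1+W_t$, show that $W_t$ converges and $\sum\alpha_t\|G_{\alpha_t}(x^{(t)})\|^2<\infty$.

It follows that $f(x^{(t)})$, $\nabla f(x^{(t)})$ and $\alpha_t\sigma_t^2$ are bounded. Thus $\alpha_t\sigma_t\to0$ and $G_{\alpha_t}(x^{(t)})-m\nabla f(x^{(t)})\to0$. Equation (3) gives $\|x^{(t+1)}-x^{(t)}\|=O(\alpha_t)$, so Fact 2 applies with $\gamma_t=\|\nabla f(x^{(t)})\|$. In case (a), $\sigma_t$ is bounded, and hence $W_t-mf(x^{(t)})\to0$.

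**Balanced schedules.** Number all inner iterates consecutively as $z_n$. Let $a_n$ be the step size in force at step $n$, and now write $\delta_n=a_n-a_{n+1}$. Define

$$
y_n=z_n+a_n\sum_kc_{n,k}\nabla f_k(z_n).
$$

Suppose step $n$ belongs to outer iteration $t$. Then $y_n$ and $z_n$ are within $Ca_n\sigma(x^{(t)})$ of $x^{(t)}$, so the values of $\sigma$ at these three points are comparable. Since $c_{n+1,k}-c_{n,k}=\mathbf 1_{\{k=k_n\}}-1/K$, we obtain

$$
h:=y_{n+1}-y_n=-\frac aK\nabla f(y_n)+O\big((a^2+\delta)\sigma(y_n)\big). \tag{4}
$$

Put $g=\|\nabla f(y_n)\|$, $\sigma=\sigma(y_n)$ and $W_n=f(y_n)+a_n\sigma^2$. Using $\delta\le a$ and $\sigma g\le Ca^{-1/2}W_n$, we find

$$
\begin{aligned}
W_{n+1}&\le W_n+\nabla f(y_n)^\top h+C\|h\|^2+Ca\sigma\|h\|\\
&\le W_n-\frac a{2K}g^2+Ca^3\sigma^2+C\delta(\sigma g+a\sigma^2)\\
&\le\Big(1+\frac{C\delta}{\sqrt a}\Big)W_n-\frac a{2K}g^2+Ca^3\sigma^2 .
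\end{aligned}
$$

Here $\sum\delta_n/\sqrt{a_n}\le2\sqrt{a_1}$. Moreover,

$$
f(x^{(t)})\le2f(y_n)+C\|x^{(t)}-y_n\|^2\le CW_n .
$$

Hence $\sigma^2/(1+W_n)$ is bounded in case (a). It is at most $1/a_n$ in case (c). As before, $W_n$ converges and $\sum a_n\|\nabla f(y_n)\|^2<\infty$.

Now (4) gives $\|h\|\le Ca+C\delta/\sqrt a$, so Fact 2 shows that $\nabla f(y_n)\to0$. Also $\|x^{(t)}-y_n\|\le Ca\sigma\to0$, which proves the gradient claim. In case (a), $\sigma$ is bounded, and so $f(x^{(t)})-W_n\to0$. ∎

### Proof of Theorem 3, case (b)

The $\alpha^4$ term in Lemma 2 comes from the noise. We remove the noise in directions of positive curvature from the iterate, and use concavity in the other directions.

**Step 1: localization.** Fix an integer $\Sigma$. It suffices to prove the claim on the event $\sup_t\sigma(x^{(t)})\le\Sigma$. Constants may now depend on $\Sigma$ and $d$. Take a smooth compactly supported function $\chi$ that equals one near $[0,\Sigma^2]$, and set

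$$
R=\tfrac14\chi(\sigma^2)\big(\sigma^2-\|\nabla f\|^2\big),\qquad F_t=f+\alpha_tR .
$$

The function $R$ is a smooth compactly supported function of $(\nabla f_1,\dots,\nabla f_K)$. By A.2 and A.5, it is bounded and has a bounded Lipschitz gradient. Wherever $\sigma\le\Sigma$, Taylor's formula gives

$$
G_{\alpha_t}=\nabla f-\frac{\alpha_t}2\sum_{k\ne l}\nabla^2f_k\nabla f_l+O(\alpha_t^2)=\nabla F_t+O(\alpha_t^2).
$$

Start at a large deterministic time $t_0$. Let $x_t=x^{(t)}$ up to and including the first $t\ge t_0$ with $\sigma(x^{(t)})>\Sigma$. From that time on, continue with $x_{t+1}=x_t-\alpha_t\nabla F_t(x_t)$. By (3),

$$
x_{t+1}=x_t-\alpha_t\big(\nabla F_t(x_t)+e_t\big)+\zeta_t,
$$

where $e_t$ is known at time $t$ and

$$
\|e_t\|\le C\alpha_t\big(\|\nabla F_t(x_t)\|+\alpha_t\big),\qquad\mathbb E_t\zeta_t=0,\qquad\|\zeta_t\|\le C\alpha_t^2 .
$$

**Step 2: two auxiliary sequences.** Begin with $v_{t_0}=w_{t_0}=0$, and define

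$$
r_t=\big(\|v_t\|^2+\|w_t\|^2\big)^{1/2},\qquad y_t=x_t-v_t,\qquad B_t=\nabla^2f(y_t-w_t).
$$

Write $B_t=B_t^+-B_t^-$ for the decomposition into positive and negative parts. Let $\Pi_t$ be the orthogonal projector onto $\ker B_t^-$. The updates are

$$
\begin{aligned}
v_{t+1}&=T_tv_t+\Pi_t\zeta_t,\qquad T_t=I-\alpha_t(B_t^++B_t^-+r_tI),\\
w_{t+1}&=(1-\alpha_tr_t)w_t+\zeta_t^-,\qquad\zeta_t^-=(I-\Pi_t)\zeta_t .
\end{aligned}
$$

If $r_t\le1$, the eigenvalues of $T_t$ lie in $[0,1-\alpha r]$, and $r_{t+1}\le(1-\alpha r)r+C\alpha^2\le1$. Hence $r_t\le1$ for all $t$. The Hessian of $\|\cdot\|^3$ has norm at most $6\|\cdot\|$, so

$$
\mathbb E_tr_{t+1}^3\le(1-\alpha r)^3r^3+C(r+\alpha^2)\alpha^4\le r^3-\tfrac12\alpha r^4+C\alpha^5 .
$$

By Fact 1, $r_t$ converges and $\sum\alpha_tr_t^4<\infty$. The limit is zero because $\sum\alpha_t=\infty$. With $\omega_t=r_t+\alpha_t$, we have almost surely

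$$
\omega_t\to0,\qquad\sum_t\alpha_t\omega_t^4<\infty . \tag{5}
$$

**Step 3: descent of $F_t(y_t)$.** Let $g=\nabla F_t(y_t)$ and $b=B_t^-v_t$. By A.5, $\nabla F_t(x_t)=g+B_tv_t+O(\omega^2)$. It follows that

$$
y_{t+1}=y_t-\alpha p+\zeta^-,\qquad p=g-2b+O(\alpha\|g\|+\omega^2), \tag{6}
$$

where $p$ is known at time $t$. Since $(\zeta^-)^\top B_t\zeta^-\le0$ and $\|\nabla^2f(y_t)-B_t\|\le Cr$, Taylor's formula gives

$$
\mathbb E_tF_t(y_t+\zeta^-)\le F_t(y_t)+C\omega\alpha^4\le F_t(y_t)+C\alpha\omega^4 .
$$

Lipschitz continuity of $\nabla F_t$ gives

$$
F_t(y_{t+1})\le F_t(y_t+\zeta^-)-\alpha g^\top p+C\alpha^3\|p\|+C\alpha^2\|p\|^2 .
$$

Insert (6), use $2g^\top b\le\frac12\|g\|^2+2\|b\|^2$, and apply Young's inequality to the remainders. For small $\alpha$,

$$
\mathbb E_tF_t(y_{t+1})\le F_t(y_t)-\frac\alpha3\|g\|^2+3\alpha\|b\|^2+C\alpha\omega^4 . \tag{7}
$$

**Step 4: control of $b$.** Let $Z_t=v_t^\top B_t^-v_t\ge0$. We have $B_t^-\Pi_t=0$. Also, $T_t$ commutes with $B_t^-$ and has eigenvalues in $[0,1]$. Therefore

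$$
v_{t+1}^\top B_t^-v_{t+1}=v_t^\top B_t^-T_t^2v_t\le v_t^\top B_t^-T_tv_t\le Z_t-\alpha\|b\|^2 .
$$

The point $y_t-w_t$ moves by $-\alpha p+\alpha r_tw_t$, which contains no noise term. The map $B\mapsto B^-$ is nonexpansive in the Frobenius norm, since $B^-$ is the projection of $-B$ onto the positive semidefinite cone. Thus

$$
\|B_{t+1}^--B_t^-\|\le C\alpha\big(\|g\|+\|b\|+\omega^2\big).
$$

As $\|v_{t+1}\|\le C\omega$, we obtain

$$
Z_{t+1}\le Z_t-\alpha\|b\|^2+C\alpha\omega^2\big(\|g\|+\|b\|+\omega^2\big). \tag{8}
$$

Set $W_t=F_t(y_t)+4Z_t$, which is bounded below by a constant. Combining (7), (8) and $|F_{t+1}-F_t|\le C\delta_t$ yields

$$
\mathbb E_tW_{t+1}\le W_t-\frac{\alpha_t}4\|\nabla F_t(y_t)\|^2+C\alpha_t\omega_t^4+C\delta_t .
$$

By (5) and Fact 1, $W_t$ converges and $\sum\alpha_t\|\nabla F_t(y_t)\|^2<\infty$.

On the event of Step 1, $x_t=x^{(t)}$ and the increments are $O(\alpha_t)$. Both $\nabla F_t(y_t)-\nabla f(x_t)$ and $W_t-f(x_t)$ are $O(\omega_t)$ there. Fact 2 completes the proof. ∎

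### Proof of Theorem 4: common ingredients

Multiplying all components by $\kappa>0$ turns (2) into the incremental gradient method for the unscaled components, with steps $\kappa/(M+\beta_t)$. We work with these steps. They are nonincreasing and comparable to $\alpha_t$, and we may make the first one as small as we wish.

**The sawtooth.** Let $\epsilon>0$, and let $\theta>0$ be nonincreasing on $[0,\infty)$ with $\int\theta=\infty$. Then there is $\phi\in C_b^\infty(\mathbb R)$ such that

$$
|\phi'|\le\epsilon,\qquad\phi'\le\theta\ \text{ on }[0,\infty),\qquad\phi'=-\epsilon\ \text{ on }[j+\tfrac13,j+\tfrac23]\ \text{ for infinitely many }j\in\mathbb N. \tag{9}
$$

To see this, take a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\frac13,\frac23]$. Let $\phi'(u)=\sum_{j\ge0}h_j\psi(u-j)$, where

$$
h_j=\begin{cases}-\epsilon&\text{if }\sum_{i<j}h_i\ge\epsilon,\\ \min\{\epsilon,\theta(j+1)\}&\text{otherwise.}\end{cases}
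$$

The partial sums of $h_j$ remain in $[0,2\epsilon]$, so $\phi$ is bounded. The first case occurs infinitely often because $\int\theta=\infty$.

Below, we identify $\mathbb R^2$ with $\mathbb C$ and write $w=p+iq$ and $w\wedge w'=pq'-qp'$. The symbol $\chi$ denotes a smooth radial cutoff with compact support, equal to one on the ball of radius $4$.

### Proof of Theorem 4, parts (a) and (b)

For $(u,v)\in\mathbb R\times\mathbb C$, put $w=e^{-iu}v$ and

$$
f_k(u,v)=\chi(w)Q_k(w)+\phi(u)/K,\qquad Q_k(w)=b_k^\top w+\tfrac12w^\top A_kw .
$$

We choose the quadratics and an exponent $r$ as follows.

- For (a), $r=3$ and $Q_k=\lambda_kp(1+q)+\frac12\lambda_k^2|w|^2$, with $\lambda=(1,1,-2,0,\dots,0)$.
- For (b), $r=2$, $A_k=6I/K$ and $(b_k)=(i,1,-1-i,0,\dots,0)$.

In both cases $\sum b_k=0$ and $\sum A_k=6I$. Hence $f=3\chi(v)|v|^2+\phi(u)$.

Number the inner steps consecutively, with step sizes $a_n$ and $\delta_n=a_n-a_{n+1}$. By hypothesis, $\sum a_n^{2r-1}=\infty$. Start from $(u_1,v_1)=(1,0)$. Let $\epsilon$ be small and $a_1\le\epsilon^2$. Until Step 3, we assume about $\phi$ only that $|\phi'|\le\epsilon$. Constants depend only on $K$ and $D$.

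While $|w_n|\le\epsilon$, differentiation shows that one step is exactly

$$
\hat w=w_n-a\nabla Q_{k_n}(w_n),\qquad
u_{n+1}-u_n=\hat w\wedge w_n-\frac aK\phi'(u_n),\qquad
w_{n+1}=e^{-i(u_{n+1}-u_n)}\hat w . \tag{10}
$$

In particular, $|u_{n+1}-u_n|\le C\epsilon a$ and $|w_{n+1}-\hat w|\le C\epsilon a(|w_n|+a)$.

**Step 1: $w_n$ stays small.** The sums $c_n=\sum_{j<n}b_{k_j}$ and $E_n=\sum_{j<n}(A_{k_j}-6I/K)$ are bounded, because the schedule is balanced. For $\tilde w_n=w_n+a_n(c_n+E_nw_n)$, equation (10) gives

$$
\tilde w_{n+1}=\tilde w_n-\frac{6a}Kw_n+O(\epsilon a|w_n|+a^2+\delta).
$$

Since $|\tilde w_n-w_n|\le Ca$, for small $\epsilon$ we obtain

$$
|\tilde w_{n+1}|\le(1-a/K)|\tilde w_n|+C_0(a^2+\delta).
$$

The excess $e_n=\max\{|\tilde w_n|-KC_0a_n,0\}$ then satisfies $e_1=0$ and $e_{n+1}\le(1-a/K)e_n+C\delta$. It follows that

$$
|w_n|\le Ca_n+e_n\le Ca_1\le\epsilon .
$$

By induction, these estimates hold for all $n$. Summing the recursion for $e_n$ shows that $\tau_n=a_ne_n+\delta_n$ satisfies $\sum\tau_n\le Ca_1$. We also have $|w_{n+1}-\hat w|\le C(\epsilon a^2+\tau)$.

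**Step 2: $u_n$ has a positive drift.** We claim that there are numbers $\mu_k$ with $\sum_k\mu_k=1$ such that

$$
\sum_{j<n}\hat w_j\wedge w_j=\sum_{j<n}\mu_{k_j}a_j^r+O\Big(\epsilon+\epsilon\sum_{j<n}a_j^r\Big). \tag{11}
$$

For (b), we have $\hat w\wedge w_n=a\,w_n\wedge b_{k_n}$ and $w_{n+1}-w_n=-ab_{k_n}+O(\epsilon a)$. With $I_n=a_nw_n\wedge c_n$, this gives

$$
\hat w\wedge w_n=I_{n+1}-I_n+a^2\,b_{k_n}\wedge c_n+O(\epsilon a^2+\tau).
$$

In the cyclic order, $b_{k_n}\wedge c_n$ is one when $k_n=2$ and zero otherwise. This proves (11) for (b).

For (a), write $\lambda=\lambda_{k_n}$, $z(w)=q-p^2/2$ and $\zeta_n=z(w_n)+a_n/2$. Hats denote values at $\hat w$. From

$$
\hat p-p=-a\lambda+O(a|w|),\qquad\hat q-q=-a\lambda p-a\lambda^2q,
$$

we get

$$
\hat z-z=-a\lambda^2\zeta_n+O(a|w|^2+a^2|w|)=-a\lambda^2\zeta_n+O(\epsilon a^2+\tau).
$$

Thus $\zeta_{n+1}=(1-a\lambda^2)\zeta_n+O(\epsilon a^2+\tau)$, which implies

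$$
a^2\lambda^2|\zeta_n|\le a_n|\zeta_n|-a_{n+1}|\zeta_{n+1}|+C(\epsilon a^3+\tau). \tag{12}
$$

Let $\Psi(w)=pz-p^3/6$. Substituting $q=z+p^2/2$ gives the identity

$$
\hat w\wedge w=\Psi(\hat w)-\Psi(w)+\tfrac16(\hat p-p)^3-(p+\hat p)(\hat z-z).
$$

We have $|p+\hat p|\le C(a+e_n)$ and $|\nabla\Psi(w)|\le C|w|$ near the origin. Therefore

$$
\hat w\wedge w_n=\Psi(w_{n+1})-\Psi(w_n)-\tfrac16\lambda^3a^3+O\big(a^2\lambda^2|\zeta_n|+\epsilon a^3+\tau\big).
$$

Summing and using (12) proves (11) with $\mu_k=-\lambda_k^3/6$. These numbers add up to one.

The partial sums of $\mu_{k_j}-1/K$ are bounded. Summation by parts then gives $\sum_{j<n}\mu_{k_j}a_j^r=\frac1K\sum_{j<n}a_j^r+O(a_1^r)$. For small $\epsilon$, equations (10) and (11) and $u_1=1$ yield

$$
u_n\ge\frac1K\sum_{j<n}a_j\Big(\tfrac12a_j^{r-1}-\phi'(u_j)\Big). \tag{13}
$$

**Step 3: choice of $\phi$.** Let $U_n=\frac1{4K}\sum_{j<n}a_j^r$, which tends to infinity. Define $\theta=\frac14a_n^{r-1}$ on $[U_n,U_{n+1})$. Then $\theta$ is nonincreasing and

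$$
\int_0^\infty\theta=\frac1{16K}\sum_na_n^{2r-1}=\infty .
$$

Choose $\phi$ as in (9). This choice does not depend on the order of the subsets.

If $u_j\ge U_j$ for all $j<n$, then $\phi'(u_j)\le\frac14a_j^{r-1}$, and (13) gives $u_n\ge U_n$. Hence $u_n\to\infty$. For small $a_1$, consecutive outer iterates differ by less than $1/3$ in $u$. They therefore visit infinitely many of the intervals on which $\partial_uf=-\epsilon$. ∎

### Proof of Theorem 4, part (c)

Here $a_t=\kappa/(M+(\eta t)^\gamma)$, so $\inf_tta_t^4>0$. We choose a small absolute constant $\epsilon$, then $\kappa$ with $a_1\le\epsilon^2$, then $c_0\in(0,1]$, and finally $u_1$. The constants $C$ below do not depend on these four choices.

**Step 1: the problem.** Let $S$ be smooth, odd and nondecreasing, with $S=1$ on $[1,\infty)$. For $(z,u,v)\in\mathbb R\times\mathbb R\times\mathbb C$ with $u\ge1$, set

$$
\rho(u)=\frac{c_0}u,\qquad\Theta(u)=\frac{u^2}{2c_0\epsilon},\qquad w=\frac{e^{-i\epsilon^2\Theta(u)}v}{\rho(u)},
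$$

$$
\Gamma(\zeta,w)=\chi(w)\Big[\tfrac12p^2+q^2-S(\zeta)(p+2q)\Big],
$$

$$
f=\tfrac12\chi(z)z^2+\phi(u)+\rho^2\,\Gamma(z/\rho,w).
$$

Cut off the last term smoothly so that it vanishes for $u\le1/2$. The sawtooth $\phi$ is given by (9), with slope bound $1$ and $\theta(u)=\epsilon^2c_0/(1+u)$.

The function $\Gamma$ has compact support in $w$ and is locally constant in $\zeta$ for $|\zeta|>1$. For fixed parameters, the first and second derivatives of $\Gamma(z/\rho,w)$ in $(z,u,v)$ are therefore of order $\rho^{-1}$ and $\rho^{-2}$. Thus $f$, $\nabla f$ and $\nabla^2f$ are bounded.

Take $f_1=z\chi(z)$, $f_2=-f_1$ and $f_3=f$, and let all other components be zero. Start from $(0,u_1,0)$. While $|z_t|\le1$, an outer iteration is exactly

$$
x^{(t+1)}=x^{(t)}-a_t\nabla f(z_t+a_t\xi_t,\,u_t,\,v_t).
$$

The variables $\xi_t$ are independent. They take the values $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$, according to the relative order of the first three subsets.

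**Step 2: one iteration.** Call $t$ *good* if $u_t\ge1/\epsilon$ and $\rho(u_t)\le\epsilon a_t^{3/2}$. Let $t^*$ be the first time that is not good. Consider $t<t^*$, and assume inductively that $|z_t|\le1$ and $|w_t|\le3$. Put

$$
S_t=S\Big(\frac{z_t+a\xi_t}\rho\Big),\qquad
\hat w=w_t-a\big(p-S_t,\;2q-2S_t\big),\qquad
T=pq-S_t(2p-q).
$$

Then $T=w\wedge\nabla_w\Gamma$ and $\partial_uf=\phi'-\epsilon\rho T+O(\rho|\rho'|)$. Since $|\rho'|\le\epsilon^2$ and $\phi'\le\epsilon^2\rho$,

$$
\Delta u=a\epsilon\rho\,(T+O(\epsilon))+a\max\{-\phi'(u_t),0\}.
$$

We have the exact relations

$$
\Delta\Theta=\frac{\Delta u}{\epsilon\rho}\Big(1+\frac{\Delta u}{2u_t}\Big),\qquad
w_{t+1}=\frac{u_{t+1}}{u_t}e^{-i\epsilon^2\Delta\Theta}\hat w .
$$

Let $J\ge0$ be the contribution of $\max\{-\phi',0\}$ to $\Delta\Theta$. Then

$$
\Delta\Theta=aT+J+O(\epsilon a),\qquad w_{t+1}=\hat w+O(\epsilon a+\epsilon^2J). \tag{14}
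$$

Moreover, $|\hat w|\le3(1-a)+\sqrt5a\le3(1-a/4)$ and $u_{t+1}/u_t\le1+C\epsilon a$, so $|w_{t+1}|\le3$. Also

$$
z_{t+1}=(1-a)z_t-a^2\xi_t+O(a\rho),
$$

so $|z_{t+1}|\le1$. This closes the induction.

Choose $t_0$ such that $(a_t/a_{t+1})^{3/2}\le1+1/t\le1+\epsilon a_t$ for $t\ge t_0$. For $t_0\le t<t^*$, the variable $Z_t=z_t/a_t^{3/2}$ satisfies

$$
Z_{t+1}=Z_t-aZ_t-\sqrt a\,\xi_t+O\big(\epsilon a(1+|Z_t|)\big).
$$

Let $s$ be a fixed function with $|s^{(j)}(Z)|\le C(1+|Z|)^{-j}$ for $j=1,2,3$. Since $|\Delta Z|\le C\sqrt a(1+|Z|)$ and $\sqrt a\le\epsilon$, Taylor's formula gives

$$
|\Delta s(Z)|\le C\sqrt a,\qquad\mathbb E_t\Delta s(Z)=a\mathcal Ls(Z_t)+O(\epsilon a),\qquad\mathcal Ls=-Zs'+\tfrac16s''. \tag{15}
$$

**Step 3: a quantity with positive drift.** We apply (15) to

$$
s_0=\arctan Z,\qquad
s_1=-\mathcal Ls_0=\frac Z{1+Z^2}+\frac Z{3(1+Z^2)^2},\qquad
s_2=\mu'\log\frac{1+Z^2}{1+Z^4}.
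$$

The continuous function $\mathcal Ls_2/\mu'$ equals $1/3$ at zero and tends to $2$ at infinity, while $s_1$ vanishes only at zero. We may therefore fix $\mu'>0$ and $c_1>0$ such that $\frac23|s_1|+\mathcal Ls_2\ge c_1$ everywhere.

Since $S$ is odd and nondecreasing, $\mathbb E_tS_t$ is zero or has the sign of $Z_t$. Its absolute value is at least $2/3$ when $|Z_t|\ge\epsilon$, because then $|z_t|\ge\rho$. Consequently,

$$
s_1(Z_t)\,\mathbb E_tS_t+\mathcal Ls_2(Z_t)\ge c_1-C\epsilon . \tag{16}
$$

Use the coordinates $y=2p-q$ and $h=q-p$. Direct calculation gives

$$
\hat y=y+2ah,\qquad\hat h=h+a(S_t-y-3h),\qquad aT+\hat y\hat h-yh=4ah^2+O(a^2).
$$

For $\mu\in(0,1]$, define

$$
\Psi(w,Z)=yh+\mu\big[h\,s_1(Z)-y\,s_0(Z)+s_2(Z)\big],\qquad X_t=\Theta(u_t)+\Psi(w_t,Z_t).
$$

On $|w|\le3$, the function $\Psi$ is bounded above and is Lipschitz in $w$, uniformly in $Z$. For small $\epsilon$, the term $J$ in (14) dominates the error $C\epsilon^2J$. Hence

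$$
X_{t+1}-X_t\ge Y_t:=aT+\Psi(\hat w,Z_{t+1})-\Psi(w_t,Z_t)-C\epsilon a,\qquad|Y_t|\le C\sqrt a .
$$

In the expectation of $Y_t$, the terms $-ys_1$ and $-y\mathcal Ls_0$ cancel. From (15) and (16), we obtain

$$
\begin{aligned}
\mathbb E_tY_t&\ge a\Big[4h^2+\mu\big(s_1\mathbb E_tS_t+\mathcal Ls_2+h(\mathcal Ls_1-3s_1-2s_0)\big)-C\epsilon\Big]\\
&\ge a\big[\mu c_1-C\mu^2-C\epsilon\big].
\end{aligned}
$$

Fix $\mu$ small and then $\epsilon$ small. This gives $\mathbb E_tY_t\ge2ca_t$ for an absolute constant $c>0$.

**Step 4: all times are good with probability at least $1/2$.** By Hoeffding's lemma, for a small absolute constant $\lambda>0$,

$$
\mathbb E_te^{-\lambda(Y_t-ca_t)}\le e^{-\lambda ca_t+C\lambda^2a_t}\le1 .
$$

The product of these exponentials, stopped at $t^*$, is a nonnegative supermartingale. By its maximal inequality, with probability at least $1/2$,

$$
\sum_{j=t_0}^{t-1}(Y_j-ca_j)\ge-\frac{\log2}\lambda\qquad\text{for all finite }t\text{ with }t_0\le t\le t^* .
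$$

Before $\min\{t_0,t^*\}$, each step lowers $\Theta$ by at most $Ca_t$. Also, $|Z_{t_0}|\le a_{t_0}^{-3/2}$ if $t_0\le t^*$, and $\Psi$ is bounded above. On the event just described, we therefore have

$$
\Theta(u_t)\ge\Theta(u_1)-C_1+c\sum_{j\le t}a_j\qquad\text{for all finite }t\le t^*,
$$

where $C_1$ is deterministic and independent of $c_0$ and $u_1$.

Choose $c_0\le2c\epsilon^3\inf_tta_t^4$. Then choose $u_1>0$ with $\Theta(u_1)\ge C_1+\Theta(1/\epsilon)$. For finite $t\le t^*$, we get $\Theta(u_t)\ge\Theta(1/\epsilon)+cta_t$. The steps in $u$ are too small to change its sign. Hence $u_t\ge1/\epsilon$ and

$$
\rho(u_t)^2=\frac{c_0}{2\epsilon\Theta(u_t)}\le\frac{c_0}{2c\epsilon ta_t}\le\epsilon^2a_t^3 .
$$

Every finite $t\le t^*$ is thus good, so $t^*=\infty$ and $u_t\to\infty$. The increments of $u_t$ tend to zero, so the iterates visit infinitely many of the intervals on which $\phi'=-1$. At these visits, $\partial_uf=-1+O(\rho(u_t))\to-1$. ∎
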